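# Directed Adaptive Power Method: Eigenvector Estimation from Sampled Entries of Asymmetric Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvector centrality is often needed for directed networks whose adjacency matrix can only be probed one entry at a time. We study this problem for any $A\in[0,1]^{n\times n}$ whose spectral radius $\rho$ is a simple, strictly dominant eigenvalue. We propose the Directed Adaptive Power Method (DAPM), which learns how strongly an error in each row will be amplified and samples accordingly. When the exact power method converges in polylogarithmically many iterations, DAPM estimates every centrality score, within $\epsilon$ times the sum of that score and the average score, from $\tilde O(\kappa n^2/(\rho\epsilon^2))$ entries. Here $\kappa$ measures the transient growth of the powers of $A/\rho$, and equals $1$ for symmetric matrices. For integers $2\le\rho\le n/(24\log_2 n)$, $\kappa\ge 40$ and small $\epsilon$, this bound, capped at $n^2$, is worst-case optimal up to logarithmic factors. No fixed number of adaptive rounds attains it for all $\rho$.

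We also determine what a spectral gap alone guarantees. Suppose the spectral radius is at least $\rho$, where $1\le\rho\le n/2$, and the ratio of the two largest eigenvalue moduli is at most a fixed $\theta<1$. Then the sample complexity for small constant error is
$$n^{o(1)}\min\{n^2,\ n+e^{\psi(\theta)n/\rho}\},\qquad \psi(\theta)=\tfrac1\theta\ln\tfrac1{1-\theta},\quad\psi(0)=1 .$$
The cost thus passes from almost linear to almost quadratic when $\rho$ falls from $\psi(\theta)n/\ln n$ to half that value. The proof uses a sharp inequality for walks in a directed graph with given spectral radius.

**Keywords:** Adaptive sampling, Eigenvector centrality, Directed graphs, Non-normal matrices

## 1. Introduction

The dominant eigenvector of an adjacency matrix assigns an importance score to every node of a network. Many networks for which these scores are wanted are directed, including the web, gene regulatory networks and connectomes. They are also expensive to observe, since each potential edge may require its own query or experiment.

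Shin, Zhao and Shomorony (2023) showed that the power method can be run on a small sample of entries. Their Adaptive Power Method (APM) samples each column at a rate set by the current iterate. For a symmetric binary matrix with top singular values $\sigma_1>\sigma_2$, it reaches error $\epsilon$ from $\tilde O(\sigma_1n^3(\sigma_1-\sigma_2)^{-3}\epsilon^{-2})$ entries. They describe the extension to asymmetric matrices as straightforward, and symmetrize the directed graph in their experiments. They also note that their analysis gives adaptivity no advantage over uniform sampling.

Symmetrization yields singular vectors, which in general differ from the centrality scores of a directed graph. Moreover, without symmetry an eigenvalue gap need not prevent small errors from growing enormously. We therefore ask three questions. (1) How many entries are needed for a directed graph, and which ones? (2) Is repeated adaptation necessary? (3) When is a spectral gap enough?

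Our answer to the first question is Algorithm 1. Its first phase learns a weight for each row, reflecting how much later iterations can magnify an error in that row. Its second phase is a sampled power method driven by these weights and the current iterate. For a matrix $p$ of positive probabilities, $\mathrm{Sample}(p)$ draws independent $I_{ij}\sim\mathrm{Bern}(p_{ij})$, observes the entries with $I_{ij}=1$, and returns the matrix $(a_{ij}I_{ij}/p_{ij})$.

---

**Algorithm 1** DIRECTED ADAPTIVE POWER METHOD (DAPM)

**Input:** Entry access to $A\in[0,1]^{n\times n}$, budget parameter $b$, number of iterations $L$
**Output:** Approximate dominant eigenvector $\boldsymbol x_L$

1. $\boldsymbol w\leftarrow\mathbf 1/n$
2. **for** $g=1,\dots,L$ **do**
3. &emsp;Draw $\hat A_1,\dots,\hat A_g$ independently from $\mathrm{Sample}(p)$, where $p_{ij}=\min\{1,bw_i/n\}$
4. &emsp;$c_j\leftarrow\max_k[\hat A_g\cdots\hat A_1]_{kj}$ for all $j$
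5. &emsp;If $\boldsymbol c\ne0$, set $\boldsymbol w\leftarrow\boldsymbol w+\boldsymbol c/\|\boldsymbol c\|_1$
6. $\boldsymbol x_0\leftarrow\mathbf 1$
7. **for** $s=1,\dots,L$ **do**
8. &emsp;Draw $A^{(s)}$ from $\mathrm{Sample}(p)$, where $p_{ij}=\min\{1,bw_i(1+x_{(s-1)j})/n\}$
9. &emsp;$\boldsymbol x_s\leftarrow A^{(s)}\boldsymbol x_{s-1}$, rescaled to have average entry $1$ if it is nonzero

---

The cost is governed by the *amplification* $\kappa$, defined in (1) below.

**Theorem 1 (Informal)** *Consider matrices in $[0,1]^{n\times n}$ whose spectral radius $\rho$ is a simple, strictly dominant eigenvalue.*

1. *If the exact power method converges in polylogarithmically many iterations, DAPM has error at most $\epsilon$ after $\tilde O(\kappa n^2/(\rho\epsilon^2))$ observations.*
2. *For integers $2\le\rho\le n/(24\log_2n)$, $\kappa\ge40$ and small $\epsilon$, this bound, capped at $n^2$, is worst-case optimal up to logarithmic factors. If also $\rho\le n^{1/(3r+6)}$, algorithms with $r$ rounds need $\Omega(n^2/r^2)$ observations.*
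3. *Fix $c>0$ and $\theta<1$. If one knows only that $\rho\ge n/(c\ln n)$ and that the other eigenvalues have modulus at most $\theta\rho$, the sample complexity for small constant error is $n^{\min\{2,\max\{1,c\psi(\theta)\}\}+o(1)}$.*

The formal statements are Theorems 2, 6 and 8. For example, take $\rho=n/(2\ln n)$. With a constant relative gap, APM needs $\tilde O(n)$ entries of an undirected graph. A directed graph can require $n^{2-o(1)}$ entries, even if all its other eigenvalues are zero.

**Brief summary of related work:** The closest guarantees are those of Shin et al. (2023), Swartworth and Woodruff (2025), Bhattacharjee et al. (2026), and Menand and Waingarten (2026). All assume symmetry. Section 5 compares these works with ours and credits the techniques we borrow.

**Notation:** We say that $i$ *points to* $j$ if $a_{ij}>0$. We write $\rho_A$ for the spectral radius, and $\|\cdot\|$ for the Euclidean or operator norm. The notation $\tilde O$ hides powers of logarithms of the parameters.

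A matrix $A\in[0,1]^{n\times n}$ is *dominant* if $\rho_A>0$ is an algebraically simple eigenvalue and all other eigenvalues have smaller modulus. Its right and left eigenvectors $\boldsymbol u,\boldsymbol v\ge0$ for $\rho_A$ are scaled so that $\sum_ku_k=n$ and $\langle\boldsymbol v,\boldsymbol u\rangle=1$. Put $M=A/\rho_A$ and $\Pi=\boldsymbol u\boldsymbol v^\top$, so that $M^t\to\Pi$. The *convergence time* $T(A)$ is the least $t\ge1$ with $\|M^t-\Pi\|\le1/2$. Define
$$h_j^{(g)}=\max_{0\le t\le g}\max_k\,[M^t]_{kj},\qquad h_j=\sup_gh_j^{(g)},\qquad\kappa(A)=\frac1n\sum_jh_j.\tag{1}$$
Thus $h_j\ge1$ is the largest effect that a unit error at node $j$ can later have on one coordinate. For symmetric $A$, we have $\kappa(A)=1$ and $T(A)\le\lceil\sigma_1/(\sigma_1-\sigma_2)\rceil$.

As in Shin et al. (2023), the *error* of $\boldsymbol x\neq0$ is $\sin\angle(\boldsymbol x,\boldsymbol u)$. The *sample complexity* of a class is the least $Q$ for which some randomized algorithm observes at most $Q$ entries and, on each matrix in the class, has error at most $\epsilon$ with probability at least $9/10$.

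**Outline:** Section 2 analyzes DAPM. Section 3 gives lower bounds, and Section 4 treats the spectral gap. Sections 5 and 6 discuss related work and open questions. Deferred proofs are in the appendices.

## 2. Directed Adaptive Power Method

**Sampling rule:** Given the past, each sampled matrix is an unbiased estimate of $A$. A sample of entry $(i,j)$ contributes at most $x_j/(\rho_Ap_{ij})$ to the estimate of $[M\boldsymbol x]_i$. It therefore contributes at most $h_ix_j/(\rho_Ap_{ij})$ to any later coordinate. This suggests taking $p_{ij}$ proportional to $h_ix_j$. The weights $h_i$ are unknown, but simulating $g$ steps requires only $h^{(g-1)}$, so they can be learned by induction on $g$.

**Number of observations:** In stage $g$ we have $\|\boldsymbol w\|_1\le g$, so line 3 observes at most $bg^2$ entries in expectation. Each execution of line 8 observes at most $2b(L+1)$ in expectation. The expected total is at most $5bL^3$.

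**Theorem 2** *Let $A$ be dominant, with $\rho_A\ge\rho>0$, $\kappa(A)\le\kappa$ and $T(A)\le T$ for an integer $T$. For $0<\epsilon\le1/2$, set*
$$J=\Big\lceil\log_2\frac{10^4n^3\kappa}{\epsilon^2}\Big\rceil,\quad L=TJ^2,\quad\delta=\frac{\epsilon}{100L},\quad\Lambda=\ln(8n^3L^3),\quad b=\frac{9\kappa n^2\Lambda}{\rho\delta^2}.$$
*Algorithm 1 observes $\tilde O(T^5\kappa n^2/(\rho\epsilon^2))$ entries in expectation. With probability at least $1-1/n$,*
$$|x_{Lk}-u_k|\le\epsilon(u_k+1)\quad\text{for every }k.\tag{2}$$

Since $\|\boldsymbol u\|\ge\sqrt n$, (2) implies error at most $2\epsilon$. For $n\ge20$, stopping at twenty times the bound on the expected cost gives a fixed cap and success probability at least $9/10$.

**Size of $\kappa$:** Suppose $\|M^t-\Pi\|\le1/2$ for all $t\ge W$, where $W\ge1$ is an integer. Then $[M^t]_{kj}\le[M^W]_{kj}+1$ for $t\ge W$. Also, $[M^t]_{kj}\le\rho_A^{-1}\sum_i[M^{t-1}]_{ij}$ for $t\ge1$. Hence
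$$\kappa(A)\le1+\frac1{n\rho_A}\sum_{t=0}^{W-1}\mathbf 1^\top M^t\mathbf 1\le1+\frac{W}{\rho_A}\sup_t\|M^t\|.\tag{3}$$
In particular, when $W$ is polylogarithmic, an eigenbasis with condition number as large as $\rho_A$ costs only logarithmic factors.

The analysis measures errors between square roots of coordinates. In the next two lemmas, $\boldsymbol y_0\ge0$ is fixed and $\boldsymbol y_s=\hat A_s\boldsymbol y_{s-1}/\rho_A$ for $1\le s\le g$. The matrix $\hat A_s$ is drawn from $\mathrm{Sample}(p^{(s)})$, where $p^{(s)}$ may depend on all earlier draws. Both lemmas are proved in Appendix A.

**Lemma 3** *Let $\alpha_{s-1}\ge0$ be determined before draw $s$. Suppose that*
$$\Lambda h_i^{(g-1)}y_{(s-1)j}\le\rho_A\delta^2\alpha_{s-1}^2\,p_{ij}^{(s)}\quad\text{whenever }p^{(s)}_{ij}<1.$$
*With probability at least $1-2ng^2e^{-\Lambda}$, for all $0\le r\le s\le g$ and all $k$,*
$$\Big|\sqrt{y_{sk}}-\sqrt{[M^{s-r}\boldsymbol y_r]_k}\Big|\le\delta\sum_{t=r}^{s-1}\alpha_t .$$

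**Lemma 4** *Suppose $g\delta\le1/4$ and $p^{(s)}_{ij}\ge\min\{1,\Lambda h_i^{(g-1)}/(\rho_A\delta^2)\}$. Let $Z=\max_{0\le t\le g}\|M^t\boldsymbol y_0\|_\infty$. With probability at least $1-2ng^2e^{-\Lambda}$, for all $s\le g$ and all $k$,*
$$\Big|\sqrt{y_{sk}}-\sqrt{[M^s\boldsymbol y_0]_k}\Big|\le\tfrac12\sqrt Z .$$

**Lemma 5** *In the setting of Theorem 2, with probability at least $1-2n^2L^3e^{-\Lambda}$, the first phase ends with $9n\kappa w_j\ge h_j^{(L)}$ for all $j$.*

**Proof** We show that $9n\kappa w_j\ge h_j^{(g)}$ after stage $g$. This holds for $g=0$. If it holds after stage $g-1$, the probabilities in stage $g$ satisfy Lemma 4. Apply that lemma to each standard basis vector $\boldsymbol e_j$, for which $Z=h_j^{(g)}$. It gives $c_j/\rho_A^g\le\frac94h_j^{(g)}$, so $\|\boldsymbol c\|_1/\rho_A^g\le\frac94n\kappa$.

If $h_j^{(g)}=h_j^{(g-1)}$, there is nothing to prove for $j$. Otherwise $\|M^g\boldsymbol e_j\|_\infty=h_j^{(g)}$, and the lemma gives $c_j/\rho_A^g\ge\frac14h_j^{(g)}$. Thus $c_j/\|\boldsymbol c\|_1\ge h_j^{(g)}/(9n\kappa)$. A union bound over the $nL$ applications finishes the proof. ■

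**Proof of Theorem 2** The cost follows from the bound $5bL^3$. Condition on a first phase satisfying Lemma 5. In line 8 we then have
$$p_{ij}\ge\min\{1,\ \Lambda h_i^{(L)}(1+x_{(s-1)j})/(\rho_A\delta^2)\}.$$
Let $\boldsymbol y_0=\mathbf 1$, $\boldsymbol y_s=A^{(s)}\boldsymbol y_{s-1}/\rho_A$ and $\alpha_s^2=\|\boldsymbol y_s\|_1/n$. Since $\boldsymbol y_s=\alpha_s^2\boldsymbol x_s$, Lemma 3 applies with $g=L$.

We also apply Lemma 4 to the same sampled matrices, with the starting vectors $\mathbf 1$ and $\boldsymbol u/\|\boldsymbol u\|_\infty$. For these, $Z\le n\kappa$ and $Z=1$ respectively. The total failure probability, including the first phase, is at most $(nL+3)\,2nL^2e^{-\Lambda}\le1/n$.

*Step 1: the scale cannot keep collapsing.* The iterates started from $\boldsymbol u/\|\boldsymbol u\|_\infty\le\mathbf 1$ are entrywise at most $\boldsymbol y_s$, and each has a coordinate of size at least $1/4$. The two applications of Lemma 4 therefore give
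$$\frac1{2\sqrt n}\le\alpha_s\le\frac32\sqrt{n\kappa}.$$
Put $W=TJ$. Some $s\in[W,L]$ satisfies
$$\max_{s-W\le t<s}\alpha_t\le2\alpha_s.\tag{4}$$
Otherwise, induction gives $\alpha_s\le2^{-\lfloor s/W\rfloor}\frac32\sqrt{n\kappa}$, which contradicts the lower bound at $s=L$. Fix an $s$ satisfying (4).

*Step 2: convergence from time $s$ on.* For $t\ge W$, write $t=qT(A)+t'$ with $q\ge J$ and $t'\ge0$. Then $M^t-\Pi=M^{t'}(M^{T(A)}-\Pi)^q$ and $\|M^{t'}\|\le\|M^{t'}\|_F\le n^{3/2}\kappa$. Hence $\|M^t-\Pi\|\le\epsilon^2/(10^4n)$. With $m=\langle\boldsymbol v,\boldsymbol y_{s-W}\rangle$, this gives
$$\big|[M^t\boldsymbol y_{s-W}]_k-mu_k\big|\le(\epsilon\alpha_{s-W}/100)^2.$$
Let $\eta=\epsilon/50$ and $\alpha_*=\max_{s-W\le t\le L}\alpha_t$. By Lemma 3,
$$\big|\sqrt{y_{tk}}-\sqrt{mu_k}\big|\le\eta\alpha_*\qquad(s\le t\le L).\tag{5}$$
Taking root mean squares over $k$ shows that $|\alpha_t-\sqrt m|\le\eta\alpha_*$ for these $t$. With (4), this gives $\alpha_*\le\max\{2\alpha_s,\alpha_s+2\eta\alpha_*\}$, so $\alpha_*\le2\alpha_s$. Consequently $\alpha_L\ge\alpha_s-2\eta\alpha_*\ge\alpha_*/3$.

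Divide (5) at $t=L$ by $\alpha_L$, and use $|\sqrt m/\alpha_L-1|\le3\eta$. We obtain $|\sqrt{x_{Lk}}-\sqrt{u_k}|\le3\eta(1+\sqrt{u_k})$. Therefore $|x_{Lk}-u_k|\le9\eta(1+\sqrt{u_k})^2\le\epsilon(1+u_k)$. ■

## 3. Optimality and the Role of Adaptivity

Let $\mathcal G(n,\rho,\kappa)$ be the class of dominant binary matrices with $\rho_A=\rho$, all other eigenvalues zero, $\kappa(A)\le\kappa$ and $T(A)\le4\log_2n$. An *$r$-round algorithm* observes entries in $r$ batches, each chosen using only the earlier batches and its own randomness.

**Theorem 6** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $2\le\rho\le n/(24\log_2n)$ be an integer, $\kappa\ge40$ and $0<\epsilon\le1/2000$. Suppose an algorithm observes at most $Q$ entries and has error at most $\epsilon$ with probability at least $9/10$ on each member of $\mathcal G(n,\rho,\kappa)$.*

1. *For any number of rounds, $Q\ge\dfrac c{\log n}\min\Big\{n^2,\dfrac{\kappa n^2}{\rho\epsilon^2}\Big\}$.*
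2. *For one round, $Q\ge c\min\{n^2,\kappa n^3/\rho^2\}$.*
3. *For $r$ rounds, if $\rho^{r+2}\le n^{1/3}$, then $Q\ge cn^2/r^2$.*

The proof is in Appendix B. Part 1 matches Theorem 2 up to logarithmic factors. At constant error, part 2 shows that non-adaptive sampling loses a factor of about $n/\rho$, until it reads a constant fraction of the matrix. By part 3, for each fixed $r$ there is a class on which DAPM uses polynomially fewer entries than every $r$-round algorithm.

**Allocation across rows:** The weights $h_i$ also give a lower bound on each individual matrix with well-spread centrality, for algorithms that are correct on all inputs and also report the eigenvalue.

**Proposition 7** *Let $A$ be dominant, let $W$ be as in (3), and put $U=\|\boldsymbol u\|_\infty$. Suppose $1\le\rho_A\le n/(200U^2)$. Consider an algorithm that, on every input in $[0,1]^{n\times n}$, returns both of the following with probability at least $9/10$:*

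- *the spectral radius, to relative error $1/(3W)$;*
- *a vector satisfying (2) with $\epsilon=1/20$, for some corresponding nonnegative eigenvector of average $1$.*

*On input $A$, it observes $\Omega(U^{-2}\min\{n,nh_i/\rho_A\})$ entries of row $i$ in expectation, for every $i$.*

## 4. Sample Complexity under a Spectral Gap

We now make no assumption on $\kappa(A)$ or $T(A)$. Recall that $\psi(\theta)=\theta^{-1}\ln\frac1{1-\theta}$ and $\psi(0)=1$.

**Theorem 8** *Fix $0\le\theta<1$ and $0<\epsilon\le1/2000$. Consider the dominant matrices with $\rho_A\ge\rho$ whose other eigenvalues have modulus at most $\theta\rho_A$. Uniformly over $1\le\rho\le n/2$, their sample complexity is*
$$n^{o(1)}\min\big\{n^2,\ n+e^{\psi(\theta)n/\rho}\big\}.$$
*The same holds for the binary matrices in this class.*

By (3), the upper bound reduces to counting walks. For $z>\rho_A$, define
$$S_A(z)=1+\mathbf 1^\top(zI-A)^{-1}\mathbf 1=1+\sum_{t\ge0}\frac{\mathbf 1^\top A^t\mathbf 1}{z^{t+1}}.$$
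The function $\psi$ comes from the following extremal inequality, proved in Appendix C.

**Lemma 9** *If $A\in[0,1]^{n\times n}$, $r>0$ and $\rho_A\le r<z$, then*
$$S_A(z)\le(1-r/z)^{-n/r}.$$
*If $r$ is an integer dividing $n$, equality holds for the block lower triangular all-ones matrix with blocks of size $r$.*

This bound diverges as $z\downarrow\rho_A$. In Appendix D we show that a matrix with a gap can be cut into pieces, nearly all of which have spectral radius at most about $\theta\rho_A$, with little effect on the walk count. This yields the next result.

**Proposition 10** *For $0\le\theta<1$ and $\xi>0$ there is $C=C(\theta,\xi)$ with the following property. Let $A$ be dominant, with $\rho_A\ge1$ and all other eigenvalues of modulus at most $\theta\rho_A$. Then, with $D=n/\rho_A$,*
$$T(A)\le CD,\qquad\kappa(A)\le1+\frac Cn\,e^{(\psi(\theta)+\xi)D}.$$

**Proof of Theorem 8** Reading the whole matrix always suffices, which settles the upper bound when $n/\rho>2\ln n$. Otherwise $D\le n/\rho\le2\ln n$. For each fixed $\xi>0$, Proposition 10 and Theorem 2 then give the bound $\tilde O\big(n^{2\xi}(n+e^{\psi(\theta)n/\rho})\big)$. As $\xi$ is arbitrary, the upper bound follows. The lower bound is proved in Appendix B.5. ■

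## 5. Related Work

For symmetric bounded-entry matrices, Bhattacharjee et al. (2026) obtain residual $\epsilon n$ for the dominant eigenvector from $\tilde O(n/\epsilon^2)$ entries and prove a matching lower bound. Menand and Waingarten (2026) give corresponding results for the Rayleigh quotient, with a local algorithm. Swartworth and Woodruff (2025) need only $\tilde O(n/\epsilon)$ entries in the positive semidefinite case. All these algorithms are non-adaptive.

Entrywise sparsification, as in Braverman et al. (2021), controls the operator norm of the sampling error. For a non-normal matrix, turning this into an eigenvector bound costs a condition number, which (3) shows can largely be avoided. The noisy power method of Hardt and Price (2014), on which the analysis of APM rests, relies on orthogonal eigenvectors. Bordenave et al. (2020) analyze asymmetric random observations of low-rank incoherent matrices.

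For directed networks, Ahmadinejad et al. (2019) compute Perron vectors in nearly linear time with access to the whole matrix. Al Mugahwi et al. (2020) approximate them from sampled rows and columns. Sublinear PageRank algorithms, such as that of Borgs et al. (2012), use neighbor queries and a stochastic transition matrix. We know of no earlier matching bounds for the Perron vector of a general directed graph under entry queries.

Sampling according to the current iterate is taken from Shin et al. (2023); see also Lim and Weare (2017). Weighting samples by their future influence is the classical Monte Carlo idea of importance (Kahn and Harris, 1951). Transient growth is treated by Trefethen and Embree (2005). Staircase matrices occur in the extremal spectral problems of Schwarz (1964) and Brualdi and Solheid (1987), which are the closest precedents we know for Lemma 9. Our lower bounds use a direct sum of coin problems, as do the symmetric lower bounds above, and pointer chasing (Nisan and Wigderson, 1993). The Fejér kernel argument in Appendix D is a standard device for power sums (Montgomery, 1994).

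## 6. Discussion and Conclusion

When the power method converges quickly, the worst-case cost of estimating directed eigenvector centrality is governed by the amplification $\kappa$. It is attained by a sampled power method with learned row weights, and for small spectral radius many rounds of adaptation are necessary. A fixed eigenvalue ratio $\theta$ alone gives a polynomial saving over $n^2$ only when the spectral radius is above the threshold $\psi(\theta)n/(2\ln n)$.

Several questions remain open. Theorem 6 concerns logarithmic convergence time, and we do not claim that the factor $T^5$ in Theorem 2 is optimal. Our bound on rounds applies only to small spectral radius, so the full trade-off between rounds and samples is unknown. Finally, the hard instances have loops and are not strongly connected. It would be useful to know which structural properties of real networks keep $\kappa$ small.

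## Appendix A. Proofs of Lemmas 3 and 4

Let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu>0$. Chernoff's inequality bounds the tail of $X$ beyond $a\ge0$, on either side of $\mu$, by $\exp(-(a\ln(a/\mu)-a+\mu))$. The inequality $\ln\sqrt{\mu/a}\le\sqrt{\mu/a}-1$ gives
$$a\ln(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2.$$
After rescaling, a sum of independent $[0,\tau]$-valued variables satisfies
$$\Pr\big(|\sqrt X-\sqrt{\mathbb EX}|>\sqrt{\tau\Lambda}\big)\le2e^{-\Lambda}.\tag{6}$$
This is trivial when $\mathbb EX=0$. It remains true if a nonnegative constant is added to $X$, since that shrinks the difference of square roots.

**Proof of Lemma 3** Fix $1\le q\le g$, $0\le t\le g-1$ and $k$, and condition on the draws before $q$. The variable
$$[M^t\boldsymbol y_q]_k=\sum_{i,j}\frac{[M^t]_{ki}\,a_{ij}\,y_{(q-1)j}}{\rho_A\,p_{ij}^{(q)}}\,I_{ij}$$
has mean $[M^{t+1}\boldsymbol y_{q-1}]_k$. Terms with $p^{(q)}_{ij}=1$ are constant, and the others lie in $[0,\delta^2\alpha_{q-1}^2/\Lambda]$. By (6) and a union bound, with the stated probability,
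$$\Big|\sqrt{[M^t\boldsymbol y_q]_k}-\sqrt{[M^{t+1}\boldsymbol y_{q-1}]_k}\Big|\le\delta\alpha_{q-1}$$
for all $ng^2$ triples. Sum these inequalities over $q=r+1,\dots,s$ with $t=s-q$. ■

**Proof of Lemma 4** Apply Lemma 3 with $\alpha_s^2=\|\boldsymbol y_s\|_\infty$ and $r=0$. If $\alpha_t\le2\sqrt Z$ for all $t<s$, the deviation at time $s$ is at most $2g\delta\sqrt Z\le\sqrt Z/2$. Then $\alpha_s\le\frac32\sqrt Z$, and induction completes the proof. ■

## Appendix B. Proofs of the Lower Bounds

Each construction has a *core* $K$ of $\rho$ nodes, which point to all of $K$ and nowhere else. In the constructions we scale $\boldsymbol u$ to equal $1$ on $K$. We use four facts.

**(F1)** Suppose the graph outside $K$ is acyclic, with longest path of length $p$. Then $\rho_A=\rho$ and all other eigenvalues vanish. Every walk of length $p+1$ ends in $K$, so $M^{p+2}=\Pi$ and $T(A)\le p+2$. Also, $M^t\boldsymbol u=\boldsymbol u$ gives $h_j\le\|\boldsymbol u\|_\infty/u_j$ when $u_j>0$.

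**(F2)** Suppose $\boldsymbol u$ vanishes on a set $X$, and the norm of $\boldsymbol u'$ on $X$ is at least ten times its norm off $X$. Then their angle exceeds $60^\circ$, so no output has error at most $1/2$ for both.

**(F3)** Let $A'$ be a random modification of $A$ such that no output is correct for both. Run the algorithm on both with the same coins. Both runs succeed with probability at least $0.8$. Hence the run on $A$ observes a modified entry with probability at least $0.8$.

**(F4)** Suppose $\boldsymbol u,\boldsymbol u'\in[0,4]^n$ both equal $1$ on a common set of at least $n/3$ nodes, and some vector has error at most $\epsilon$ for both. Then $\|\boldsymbol u-\boldsymbol u'\|\le64\epsilon\sqrt n$. Indeed, $\|\boldsymbol u-a\boldsymbol u'\|\le2\epsilon\|\boldsymbol u\|\le8\epsilon\sqrt n$ for some $a$, and the common coordinates force $|1-a|\le14\epsilon$.

### B.1. Theorem 6, part 1

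**Construction.** Put $H=\lceil2\rho/\kappa\rceil\le\rho$, $\beta=2000\epsilon$ and $\Delta=\lceil\beta H\rceil\le H$. Choose $\ell$ with $2^{\ell-1}H/\rho^2\in[1,2)$. Then $1\le\ell\le2\log_2n$. Let $P\supset K$ be a set of $\lfloor n/2\rfloor$ nodes, each pointing exactly to $K$.

Build $m=\lfloor n/(8\rho\ell)\rfloor$ disjoint *channels*. A channel has layers $V_0,\dots,V_{\ell-1}$ of size $2\rho$ and a last layer $V_\ell$ of size $2\rho\ell$. For $t\ge1$, each node of $V_t$ points to all of $V_{t-1}$. Among the $N=2\rho|P|$ entries of $V_0\times P$, a uniformly random set of $E$ entries equals $1$. An independent fair coin for each channel chooses $E\in\{H,H+\Delta\}$. Unused nodes are isolated.

The entries of $\boldsymbol u$ on $V_0$ sum to $E/\rho\le2$. On $V_t$, for $t\ge1$, they equal $2^{t-1}E/\rho^2<4$. Counting walks gives $h_j\le\max\{1,2^{\ell-1}/\rho\}\le\kappa$ on the channels, and (F1) gives $h_j\le4$ on $P$. Thus every instance lies in $\mathcal G(n,\rho,\kappa)$.

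**Reduction to one channel.** Changing a channel's coin changes $\boldsymbol u$ by at least $\beta$ throughout its last layer. The last layers together contain at least $n/8$ nodes. Decode the output by choosing any instance for which it is correct. By (F4), a correct output is decoded with at most a fraction $8\cdot64^2\epsilon^2/\beta^2<0.01$ of wrong coins. The expected fraction of wrong coins is therefore at most $0.11$.

By Markov's inequality, some channel has error probability at most $0.22$ and receives at most $2Q/m$ expected queries in its random block. Simulate the other channels and cut off after $t=\lfloor100Q/m\rfloor$ queries to this block. This gives a $t$-query test of $E=H$ against $E=H+\Delta$ with error at most $0.24$.

**One channel.** Suppose $t\le\frac N{100}\min\{1,H/\Delta^2\}$. Stop the test once it has seen more than $H/2$ ones. It sees at most $2Ht/N$ ones in expectation, so its error remains at most $0.28$.

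After $s$ distinct queries with $k\le H/2$ ones, the next answer is Bernoulli with parameter $p=\frac{H-k}{N-s}$ or $p'=\frac{H+\Delta-k}{N-s}\le\frac12$. The Kullback–Leibler divergence between these laws is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{8\Delta^2}{NH}.$$
By the chain rule and Pinsker's inequality, the transcripts have total variation distance at most $0.2$. The error is then at least $0.4$, a contradiction.

Hence $Q=\Omega(mN\min\{1,H/\Delta^2\})$, where $mN=\Omega(n^2/\log n)$. If $\Delta=1$, the minimum is $1$. Otherwise $\Delta\le2\beta H$ and $2\le H\le4\rho/\kappa$, so $H/\Delta^2=\Omega(\kappa/(\rho\epsilon^2))$. ■

### B.2. Theorem 6, part 2

Put $H=\lceil160\rho^2/(\kappa n)\rceil\le\rho^2$, and choose $\ell\le3\log_2n$ with $2^{\ell-1}H/\rho^2\in[10,20)$. Let $A$ consist of the core, isolated nodes, and layers $V_0,\dots,V_\ell$ of size $2\rho$, each pointing to all of the previous one. Obtain $A'$ by adding $H$ edges from $V_0$ to $K$.

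The eigenvector of $A$ vanishes off $K$. That of $A'$ is at least $10$ on $V_\ell$, so (F2) applies. In both graphs $h_j\le20$ on $K$ and $h_j\le\max\{1,2^{\ell-t-1}/\rho\}$ on $V_t$. Thus
$$\sum_jh_j\le20n+2^{\ell+1}\le20n+80\rho^2/H\le\kappa n,$$
and both graphs lie in the class.

Relabel both graphs by the same uniform permutation. A one-round algorithm observes an added edge with probability at most $QH/(n(n-1))$. By (F3), $Q\ge0.8\,n(n-1)/H$, which proves the claim. ■

### B.3. Theorem 6, part 3

**Construction.** Take a node $i_0$ and sets $V_1,\dots,V_{r+1}$ of size $N=2\lfloor n/(4r+4)\rfloor$. The node $i_0$ points to one node of $V_1$. For $k\le r$, each node of $V_k$ points to one node of $V_{k+1}$. A fixed half of $V_{r+1}$ points to all of $K$, and the other half points nowhere. Let $i_0,i_1,\dots,i_{r+1}$ be the path from $i_0$.

Add an *amplifier* of $\ell$ layers of size $2\rho$. The first layer points to $i_0$, and each later layer points to all of the previous one. Choose $\ell$ with $2^{\ell-1}\rho^{-(r+2)}\in[10\sqrt n,20\sqrt n)$. Both $\ell$ and $r$ are at most $\log_2n$. Unused nodes are isolated.

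Outside the amplifier, $\boldsymbol u\le\mathbf 1$. Depending on the half containing $i_{r+1}$, the vector $\boldsymbol u$ either vanishes on the amplifier or is at least $10\sqrt n$ on its last layer. By (F2), a correct output identifies this half.

The core, the amplifier and the path contain $O(\rho\log n)$ nodes, each with $h_j\le20\sqrt n\,\rho^{r+1}$. Any other node is reached by at most one walk from each starting node, so it has $h_j=1$. Hence $\sum_jh_j\le n+O(n^{5/6}\log n)$, and the graph lies in the class.

**Hybrid argument.** Draw independent uniform pointers $f(i)\in V_{k+1}$ for $i\in V_k$ and $k\le r$. Independently draw uniform nodes $i_k\in V_k$ for $1\le k\le r+1$. Let $A_t$ use the pointers $f$, except that $i_k$ points to $i_{k+1}$ for $0\le k<t$. The true input is $A_{r+1}$.

We may assume that, whatever the answers, the algorithm makes at most $Q$ queries and repeats none. Consider a hybrid run in which round $t$ is answered from $A_t$. Its output is independent of $i_{r+1}$. Its queries in round $t$ depend only on its coins, $f$ and $i_1,\dots,i_{t-1}$.

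The matrices $A_t$ and $A_{r+1}$ differ only at the entries $(i_k,i_{k+1})$ and $(i_k,f(i_k))$ with $t\le k\le r$. Suppose round $t$ contains $Q_t$ queries, of which $F_t$ are *hits*, meaning entries $(i,f(i))$. The conditional probability that it contains a differing entry is at most $Q_t/N^2+F_t/N$.

The hybrid run uses $f$ only through one equality test per query. Each of the first $N/2$ queries in a row is a hit with conditional probability at most $2/N$. At most $2Q/N$ rows receive more queries, and each row has only one hit. Thus $\mathbb E\sum_tF_t\le4Q/N$.

The true and hybrid runs therefore differ with probability at most $5Q/N^2$. It follows that $9/10\le1/2+5Q/N^2$, so $Q=\Omega(n^2/r^2)$. ■

### B.4. Proposition 7

Here eigenvectors have average $1$. The set $G=\{j:u_j\ge1/2\}$ has at least $n/(2U)$ elements. Fix $i$ and put $m=\lceil66U\rho_A/h_i\rceil\le|G|$. Obtain $A'\ge A$ by setting $m$ uniformly chosen entries of $\{i\}\times G$ to $1$.

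Suppose one output is correct for both matrices, and let $\boldsymbol u'$ be the corresponding eigenvector of $A'$. Then $\rho_{A'}\le(1+1/W)\rho_A$. Also, $u'_j+1$ is within a factor $21/19$ of $u_j+1$, so $u'_j\ge1/3$ on $G$ and $\|\boldsymbol u'\|_\infty\le2U$. The eigenvector equation gives $u_i'\ge m/(6\rho_A)$.

Since $h_i\le h_i^{(W)}+1\le2h_i^{(W)}$, there are $t\le W$ and $k$ with $[M^t]_{ki}\ge h_i/2$. Therefore
$$2U\ge u'_k\ge\rho_{A'}^{-t}[A^t]_{ki}u_i'\ge\frac{h_im}{12e\rho_A}>2U,$$
a contradiction. By (F3), the expected number of queries in row $i$ is at least $0.8|G|/m$. ■

### B.5. The lower bound in Theorem 8

**The term $n$.** Take a core of size $\lceil n/2\rceil$. By independent fair coins, let each other node point either to the whole core or nowhere. Its score is then $1$ or $0$, and the graph lies in the class. By (F4), the coin patterns for which a given output is correct lie in a Hamming ball of radius $n/100$. After $n/100$ queries, at least $n/3$ coins are unobserved, so the success probability is $o(1)$.

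**The exponential term.** Decreasing $\rho$ enlarges the class, so we may assume $\rho\ge n/(3\ln n)$. We may round $\rho$ up to an integer, which changes $D=n/\rho$ by $o(1)$. We may also assume $e^{\psi(\theta)D}\ge n$.

If $\theta>0$, let $r=\lfloor\theta\rho\rfloor$, and let $Z$ be the block lower triangular all-ones matrix with $\lfloor(n-2\rho)/r\rfloor$ blocks of size $r$. If $\theta=0$, let $Z$ be the strictly lower triangular all-ones matrix of order $n-2\rho$. By identity (7) below, $S:=S_Z(\rho)$ equals $(1-r/\rho)^{-\lfloor(n-2\rho)/r\rfloor}$ or $(1+1/\rho)^{n-2\rho}$, respectively. In both cases $S=e^{\psi(\theta)D-O(1)}$.

Let $A$ consist of the core $K$, a set $V$ of $\rho$ nodes that point nowhere, and a copy of $Z$ whose nodes also point to all of $V$. Remaining nodes are isolated. Obtain $A'$ by adding $H=\lceil10\rho n/S\rceil\le\rho^2$ uniformly chosen edges from $V$ to $K$. Both matrices are block triangular and belong to the class.

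The eigenvector of $A$ vanishes off $K$. The entries of the eigenvector of $A'$ sum to $H/\rho$ on $V$, and to $(S-1)H/\rho$ on the copy of $Z$. Their total off $K$ is at least $10n$, so their norm there is at least $10\sqrt n$. By (F2) and (F3),
$$Q\ge0.8\rho^2/H=\Omega(\min\{\rho^2,S/D\})\ge n^{-o(1)}\min\{n^2,e^{\psi(\theta)D}\}.\qquad■$$

## Appendix C. Proof of Lemma 9

By continuity in $r$, we may assume $\rho_A<r$. The vector $\boldsymbol y=(rI-A)^{-1}\mathbf 1$ is positive and satisfies $A\boldsymbol y\le r\boldsymbol y$. Relabel so that $y_1\le\dots\le y_n$.

**Reduction to a staircase.** For $s\in[0,n]$, let $\boldsymbol\gamma(s)$ have entries $\gamma_j(s)=\min\{1,\max\{0,s-j+1\}\}$. Let $s_i$ be the largest $s\in[0,n]$ with $\langle\boldsymbol\gamma(s),\boldsymbol y\rangle\le ry_i$, and let $\Gamma$ have rows $\boldsymbol\gamma(s_i)$. The $s_i$ are nondecreasing. Since $\Gamma\boldsymbol y\le r\boldsymbol y$, we have $\rho_\Gamma\le r$.

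Suppose $\boldsymbol x\ge0$ and $x_j/y_j$ is nonincreasing in $j$. Consider
$$\Phi(\tau)=\max\{\langle\boldsymbol a,\boldsymbol x\rangle:\ \boldsymbol a\in[0,1]^n,\ \langle\boldsymbol a,\boldsymbol y\rangle\le\tau\}.$$
This fractional knapsack problem is solved by filling the coordinates in order. Hence $[A\boldsymbol x]_i\le\Phi(ry_i)=[\Gamma\boldsymbol x]_i$. Since $\Phi$ is concave and $\Phi(0)=0$, the ratios $[\Gamma\boldsymbol x]_i/y_i$ are again nonincreasing. Starting from $\boldsymbol x=\mathbf 1$, induction gives $A^t\mathbf 1\le\Gamma^t\mathbf 1$ for all $t$.

Let $\Gamma'\ge\Gamma$ have rows $\boldsymbol\gamma(s_i')$, where $s_i'=\max\{s_i,i-1\}$. If row $i$ has changed, then in both matrices rows $1,\dots,i$ are supported on columns $1,\dots,i-1$. So $i$ lies on no cycle in either graph. The two matrices thus have the same weighted cycles, and hence the same characteristic polynomial. We conclude that $\rho_{\Gamma'}\le r$ and $S_A(z)\le S_{\Gamma'}(z)$.

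**The staircase has real spectrum.** Suppose first that $s_i'=m_i/q$ with integers $m_i$ and $q$. Then $\Gamma'=FG/q$, where, for $1\le k\le qn$,
$$F_{ik}=\mathbb 1[k\le m_i],\qquad G_{kj}=\mathbb 1[\lceil k/q\rceil=j].$$
The $m_i$ are nondecreasing, so a nonsingular square submatrix of $F$ is lower triangular with unit diagonal. A nonsingular square submatrix of $G$ is the identity. By the Cauchy–Binet formula, all minors of $\Gamma'$ are nonnegative. Continuity extends this to real $s_i'$.

A square matrix whose minors are all nonnegative has only real nonnegative eigenvalues (the Gantmacher–Krein theorem; see Pinkus, 2010, Chapter 5). So the eigenvalues $\mu_i$ of $\Gamma'$ lie in $[0,r]$.

**A determinant bound.** The matrix determinant lemma gives
$$S_X(z)=\frac{\det\big(I+(\mathbf 1\mathbf 1^\top-X)/z\big)}{\det(I-X/z)}.\tag{7}$$
Take $X=\Gamma'$ and put $\tau=\operatorname{tr}\Gamma'\le n$. The matrix $\mathbf 1\mathbf 1^\top-\Gamma'$ is upper triangular, so the numerator is at most $e^{(n-\tau)/z}\le(1-r/z)^{-(n-\tau)/r}$. By concavity of $\mu\mapsto\ln(1-\mu/z)$, the denominator $\prod_i(1-\mu_i/z)$ is at least $(1-r/z)^{\tau/r}$. This proves the inequality.

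For the block matrix in the statement, the numerator in (7) is $1$ and the denominator is $(1-r/z)^{n/r}$. ■

## Appendix D. Proof of Proposition 10

Write $\rho=\rho_A$, and note that $D\ge1$. For $V\subseteq\{1,\dots,n\}$, let $A_V$ be the principal submatrix on $V$. Its spectral radius is at most $\rho$.

**Step 1: balancing.** For $r>\rho$, let $\boldsymbol y=(rI-A)^{-1}\mathbf 1$ and $Y=\operatorname{diag}(\sqrt{y_i})$. The equation $r\boldsymbol y=\mathbf 1+A\boldsymbol y$ gives
$$\frac1r\le y_i\le\frac{S_A(r)}r,\qquad\|Y^{-1}AY\|_F^2\le\sum_{i,j}\frac{a_{ij}y_j}{y_i}\le nr.\tag{8}$$
Schur's inequality bounds the sum of squared eigenvalue moduli by the squared Frobenius norm. Letting $r\downarrow\rho$, we obtain
$$\sum_i|\lambda_i(A)|^2\le n\rho_A.\tag{9}$$
Both (8) and (9) hold for every square matrix with entries in $[0,1]$.

**Step 2: convergence time.** Take $r=2\rho$. By (8) and Lemma 9, $Y$ has condition number at most $2^{D/2}$, and $X=Y^{-1}MY$ has $\|X\|_F^2\le2D$.

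We use the following resolvent bound (Gil', 2003, Chapter 2). If $\zeta$ is at distance at least $d>0$ from the spectrum of a square matrix $X$, then
$$\|(\zeta I-X)^{-1}\|\le\sum_{k\ge0}\frac{\|X\|_F^k}{\sqrt{k!}\,d^{k+1}}.$$
By Cauchy–Schwarz, the sum is at most $(\sqrt2/d)\exp(\|X\|_F^2/d^2)$. Put $\theta_1=(1+\theta)/2$ and $d=(1-\theta)/2$. From
$$M^t-\Pi=\frac1{2\pi i}\oint_{|\zeta|=\theta_1}\zeta^t(\zeta I-M)^{-1}d\zeta$$
we get $\|M^t-\Pi\|\le\theta_1^te^{O_\theta(D)}$. Hence there is an integer $W\le C_1D$, with $C_1=C_1(\theta)$, such that $\|M^t-\Pi\|\le1/2$ for all $t\ge W$. This proves the bound on $T(A)$.

Set $\gamma=\min\{1,\xi/(4C_1)\}$ and $z=(1+\gamma)\rho$. By (3),
$$\kappa(A)\le1+\frac{(1+\gamma)^WzS_A(z)}{n\rho}\le1+\frac2ne^{\xi D/4}S_A(z).$$
Choose $\theta'\in(\theta,1)$ with $\psi(\theta')\le\psi(\theta)+\xi/4$. It remains to prove
$$\ln S_A(z)\le(\psi(\theta')+\xi/2)D+O_{\theta,\xi}(1).\tag{10}$$

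**Step 3: halving.** Abbreviate $S_V=S_{A_V}(z)$. We claim that every $V$ with $d:=|V|/\rho\ge2$ splits into sets $V_1,V_2$ of sizes $\lfloor|V|/2\rfloor$ and $\lceil|V|/2\rceil$ such that
$$\ln S_V\le\ln S_{V_1}+\ln S_{V_2}+C_2\sqrt d,\qquad C_2=C_2(\gamma).\tag{11}$$

Let $\boldsymbol x=(zI-A_V)^{-1}\mathbf 1$. Consider the Markov chain on $V$ that moves from $i$ to $j$ with probability $a_{ij}x_j/(zx_i)$, and dies with the remaining probability $1/(zx_i)$. Put $z'=(1+\gamma/2)\rho$ and $\boldsymbol x'=(z'I-A_V)^{-1}\mathbf 1\ge\boldsymbol x$. By (8) and Lemma 9, the probability of surviving $t$ steps from $i$ is
$$\frac{[A_V^t\boldsymbol x]_i}{z^tx_i}\le\Big(\frac{z'}z\Big)^t\frac{x_i'}{x_i}\le2\Big(\frac{z'}z\Big)^t(1+2/\gamma)^d.$$
Summing the minimum of this bound and $1$ over $t\ge0$ shows that the expected lifetime from any node is at most some $N=O_\gamma(d)$.

Order $V$ by increasing $x_i$. Let $V_1$ be the lower half and $V_2$ the upper half. Put $X_0=1$, $X_1=1+\sum_{j\in V_1}x_j$ and $X_2=S_V$. Fix $q\in\{1,2\}$, and start the chain at the last node $i$ of $V_q$. Say that it *exits* when it dies or, if $q=2$, enters $V_1$. From a node $j$, it exits in one step with probability at most $X_{q-1}/(zx_j)$.

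Let $i'$ be any node at or after $i$ in the order. Starting from $i'$, the probability that all later positions lie in $V_q$ until the chain exits is at most
$$\frac{X_{q-1}}{zx_{i'}}\Big(1+\sum_{t\ge1}\frac{\mathbf 1^\top A_{V_q}^{t-1}\mathbf 1}{z^t}\Big)\le\frac{X_{q-1}S_{V_q}}{zx_i}.$$
The chain exits almost surely. Its last visit to a node at or after $i$ before the first exit is followed by exactly such a trajectory. A union bound over the time of that visit, with the Markov property, gives $1\le NX_{q-1}S_{V_q}/(zx_i)$. Therefore
$$X_q\le X_{q-1}+|V|x_i\le(1+Nd)S_{V_q}X_{q-1}.$$
Combining $q=1$ and $q=2$ gives $S_V\le(1+Nd)^2S_{V_1}S_{V_2}$, which implies (11).

Starting from the full node set, apply (11) until all parts have size at most $d_0\rho$, where $d_0\ge2$ is a constant. Each child has at most $2/3$ of the size of its parent. Share the loss $C_2\sqrt d$ of each split equally among its $d\rho$ nodes. Summing a geometric series for each node bounds the total loss by $6C_2D/\sqrt{d_0}$. Fix $d_0$ so that this is at most $\xi D/4$.

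Call a final part $V$ *good* if $A_V$ has spectral radius at most $\theta'\rho$, and *bad* otherwise. By Lemma 9, a good part has $\ln S_V\le\ln S_{A_V}(\rho)\le\psi(\theta')|V|/\rho$. A bad part has $\ln S_V\le d_0\ln(1+1/\gamma)$. If there are $m$ bad parts, then
$$\ln S_A(z)\le(\psi(\theta')+\xi/4)D+m\,d_0\ln(1+1/\gamma).\tag{12}$$

**Step 4: few parts are bad.** Put $R=\lceil4d_0/\theta'\rceil+2$ and
$$F(\zeta)=\operatorname{Re}\sum_{k=1}^R\Big(1-\frac k{R+1}\Big)\zeta^k.$$
Nonnegativity of the Fejér kernel and the minimum principle give $F\ge-1/2$ on the closed unit disc. Also $|F(\zeta)|\le2|\zeta|$ for $|\zeta|\le1/2$. Hence $F(\zeta)\ge-2|\zeta|$ on the whole disc, while $F(1)=R/2$.

Fix an integer $q\ge3$. Let $V$ be a bad part, and let $A_V$ have spectral radius $r>\theta'\rho$ and eigenvalues $\mu_i$. The numbers $\zeta_i=(\mu_i/r)^q$ lie in the unit disc, and one of them equals $1$. By (9), $\sum_i|\zeta_i|\le|V|/r\le d_0/\theta'$. Since traces of powers of $A_V$ are nonnegative,
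$$\sum_{k=1}^R\frac{\operatorname{tr}A_V^{kq}}{(\theta'\rho)^{kq}}\ge\sum_iF(\zeta_i)\ge\frac R2-\frac{2d_0}{\theta'}\ge1.$$

The parts are disjoint, so counting closed walks gives $\sum_V\operatorname{tr}A_V^s\le\operatorname{tr}A^s$. For $s\ge3$, the spectral gap and (9) give $\operatorname{tr}A^s\le\rho^s(1+\theta^{s-2}D)$. Summing over the bad parts,
$$m\le R\,\theta'^{-Rq}+R\,\theta'^{-2}(\theta/\theta')^{q-2}D.$$
Since $\theta<\theta'$, we can choose $q=q(\theta,\xi)$ so that the last term of (12) is at most $\xi D/4+O_{\theta,\xi}(1)$. This proves (10), and with it the proposition. ■
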